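# A dichotomy for mean-risk minimization with independent losses and distortion risk measures

Claude

*Autonomous unpublished manuscript*

**Keywords:** Distortion risk measures; Submodular functions; Polymatroids; Value-at-risk; Computational complexity

**Abstract.** We study the selection of independent investments under a distortion risk measure. The objective is shown to be submodular for all finitely supported losses if and only if, on $(0,1)$, the distortion function $g$ is affine or $-1/g''$ is positive and concave. In this case polymatroid inequalities give the convex lower envelope, and the objective can be minimized to any accuracy in polynomial time with an evaluation oracle. For every other distortion, no such algorithm exists unless P = NP. The mean–Gini model is on the tractable side; value-at-risk and conditional value-at-risk are not.

## 1. Introduction

An independent investment adds less to the standard deviation of a large portfolio than to that of a small one. In other words, standard deviation is a submodular function of the set of investments. Atamtürk and Narayanan [5] use this fact to describe the convex lower envelope of the mean–standard deviation objective by polymatroid inequalities, and they ask to which other functions their results extend. Their model is exact for normal losses. However, project losses are often discrete and skewed, and are then assessed with measures that depend on the whole distribution.

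In this paper we determine which of the usual quantile-based measures keep the polymatroid structure. We consider

$$\min\Big\{f(x):=\rho\Big(\ell_0+\sum_{i=1}^n\ell_ix_i\Big):x\in\{0,1\}^n\Big\},\tag{1}$$

where $\ell_0,\dots,\ell_n$ are independent losses and $\ell_0$ is the position already held. For a loss $L$ with c.d.f. $F_L$, the objective is

$$\rho(L):=\mathbf EL+D_h(L),\qquad D_h(L):=\int_{-\infty}^{\infty}h(F_L(y))\,dy.\tag{2}$$

The function $h:[0,1]\to\mathbb R$ has bounded variation, vanishes at 0 and 1, and lies between its one-sided limits at each point of $(0,1)$. We assume neither continuity nor concavity. Losses have finite support unless stated otherwise.

With $h(u)=g(1-u)-(1-u)$, (2) is the distortion risk measure with distortion function $g$ [17,19]. The class contains value-at-risk (VaR), conditional value-at-risk (CVaR) [15], all spectral risk measures [1] and the mean–Gini model [20]. For normal losses $D_h$, when finite, is a multiple of the standard deviation, which gives the 0–1 model of [5].

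Our results depend on a single condition. We say that $h$ satisfies (C) on an open interval $I$ if

> **(C)** $h$ is affine on $I$, or $h$ is twice continuously differentiable on $I$ with $h''<0$ and $-1/h''$ concave.

Theorem 1 states that $f$ is submodular for all independent losses if and only if (C) holds on $(0,1)$. Theorem 2 states that the same condition decides the complexity of (1) when $f$ is given by an evaluation oracle. Under (C) the problem is solvable to any accuracy in polynomial time, and otherwise it is NP-hard. Thus, in this class and this model, polymatroid structure is the only source of tractability unless P = NP. Table 1 lists examples. For instance, the expected maximum of two independent copies of the portfolio loss is tractable, whereas that of three copies is hard.

**Table 1.** Condition (C) for common risk measures ($0<\epsilon<1$).

| Risk measure | $g(v)$ | (C) holds |
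|---|---|---|
| Mean–Gini | $v+\Omega v(1-v)$, $\Omega\ge0$ | yes |
| CVaR averaged over all levels | $v-v\log v$ | yes |
| Dual power | $1-(1-v)^k$, $k\ge1$ | iff $k\le2$ |
| Proportional hazard | $v^k$, $0<k<1$ | no |
| VaR | $\mathbf 1[v>\epsilon]$ | no |
| CVaR | $\min\{v/\epsilon,1\}$ | no |

We mention the closest earlier work. The extensions of [5] in [3,4,10] keep the conic quadratic risk term or take a submodular function as given. Ghamami and Glasserman [8] give conditions on covariances under which standard deviation is submodular. Özen et al. [14] study newsvendor costs, which are multiples of CVaR minus the mean. They show that submodularity fails in general but holds for special distributions. Wang and Yu [18] consider submodularity with respect to pointwise maxima and minima of random variables. That is a different property, which CVaR has.

Condition (C) is due to Latała and Oleszkiewicz [11], who use it to tensorize functional inequalities. Its sufficiency here follows from their convexity lemma and parallels the submodularity of the entropy of sums [13]. Chafaï [6] shows that the condition is also necessary for tensorization. That converse does not apply to (1), which involves only monotone functions and only an integrated inequality. To our knowledge, the characterization and the dichotomy are new.

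In Section 2 we collect preliminaries. In Section 3 we prove that (C) is sufficient for submodularity, and in Section 4 that it is necessary. In Section 5 we prove the dichotomy, and we compare Gini with CVaR for explicitly given data. We close with a few remarks in Section 6.

## 2. Preliminaries

We identify $x\in\{0,1\}^n$ with its support $S$. The convex lower envelope of $f$ is

$$\mathcal Q_f:=\operatorname{conv}\{(x,z)\in\{0,1\}^n\times\mathbb R:f(x)\le z\}.$$

For a permutation $((1),\dots,(n))$, let $S_k=\{(1),\dots,(k)\}$ and $\pi_{(k)}=f(S_k)-f(S_{k-1})$. The corresponding *polymatroid inequality* is

$$f(\emptyset)+\pi x\le z.\tag{3}$$

If $f$ is submodular, then inequalities (3) and the bounds $0\le x\le1$ describe $\mathcal Q_f$, and they are separated by sorting [7,12]. Conversely, if all inequalities (3) are valid, then $f$ is submodular. To see this, take a permutation that starts with $S,i,j$ and evaluate (3) at $S\cup j$.

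Subtracting $h(0+)(1-u)+h(1-)u$ from $h$ on $(0,1)$ reduces $D_h(L)$ by

$$h(0+)(\mathbf EL-\min L)+h(1-)(\max L-\mathbf EL).$$

This quantity is additive over independent losses, so $f$ changes by an affine function. Such a change can be undone by adding constants to the losses. Therefore, *we assume from now on that $h$ is continuous at 0 and 1.* Then $dh$ is a finite signed measure on $(0,1)$, and summation by parts gives

$$D_h(L)=-\int q_L(u)\,dh(u),\tag{4}$$

where $q_L(u)$ is a $u$-quantile of $L$. At a jump of $h$, it is a convex combination of the lower and upper quantiles with weights that depend only on $h$.

**Proposition 1.** *Condition (C) holds on $I$ if and only if $h\in C^2(I)$ and*

$$H(u,p):=-h''(u)\,p^2$$

*is convex on $I\times(0,\infty)$. In that case $H$ is convex on $I\times\mathbb R$.*

**Proof.** The function $p^2/w$ is convex on $\mathbb R\times(0,\infty)$ and nonincreasing in $w$. So (C) implies that $H$ is convex on $I\times\mathbb R$.

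Conversely, let $H$ be convex and $m:=-h''$. Convexity in $p$ gives $m\ge0$. For $u,v\in I$, $\alpha,\beta>0$ and $0<\theta<1$ we have

$$m(\theta u+(1-\theta)v)\,(\theta\alpha+(1-\theta)\beta)^2\le\theta m(u)\alpha^2+(1-\theta)m(v)\beta^2.$$

If $m(u)=0$ for some $u$, letting $\alpha\to\infty$ shows that $m\equiv0$ on $I$. Otherwise, taking $\alpha=1/m(u)$ and $\beta=1/m(v)$ shows that $1/m$ is concave. □

**Remark 1.** Convexity is a local property. Hence, if (C) fails on $(0,1)$, there is a point $u_0\in(0,1)$ such that (C) fails on every open interval containing $u_0$.

## 3. Submodular objectives

In this section the losses need not have finite support.

**Proposition 2.** *Suppose that (C) holds on $(0,1)$. Then $f$ is submodular for all independent integrable losses for which it is finite.*

**Proof.** Here $h$ is continuous, concave and nonnegative. For a random variable $\xi$ with values in $[0,1]$, let

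$$\operatorname{Ent}(\xi):=h(\mathbf E\xi)-\mathbf Eh(\xi)\ge0.$$

This functional is convex [11]. Indeed, if $\xi_t=\xi+t\zeta$ stays in a compact subinterval of $(0,1)$, then Proposition 1 and Jensen's inequality give

$$\frac{d^2}{dt^2}\operatorname{Ent}(\xi_t)=\mathbf EH(\xi_t,\zeta)-H(\mathbf E\xi_t,\mathbf E\zeta)\ge0.$$

The general case follows by continuity.

Let $X,Y,Z$ be independent. By Fubini's theorem,

$$D_h(X+Y)-D_h(X)=J(F_X),\qquad J(F):=\int\operatorname{Ent}\big(F(y-Y)\big)\,dy.$$

The functional $J$ is convex and invariant under translation. If $Z$ has finite support, then $F_{X+Z}$ is a convex combination of translates of $F_X$, and so $J(F_{X+Z})\le J(F_X)$. For general $Z$, approximate $F_Z$ uniformly by finitely supported distributions and apply Fatou's lemma. Thus

$$D_h(X+Z+Y)-D_h(X+Z)\le D_h(X+Y)-D_h(X).$$

Taking $X=\ell_0+\sum_{k\in S}\ell_k$, $Y=\ell_i$ and $Z=\ell_j$ gives submodularity. □

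## 4. Interaction of rare losses

For the converse we compute the second-order interaction of losses that occur with small probability. It is convenient to describe the background loss by its density as a function of its probability level.

A *profile* is a smooth function $\varphi\ge0$ on $[0,1]$ with $\varphi(0)=\varphi(1)=0$. It is *positive* if $\varphi>0$ on $(0,1)$. Let $F_u$ solve $F'=\varphi(F)$ with $F(0)=u$. For $a,b>0$ define

$$r_u(y):=\exp\Big(-\int_0^y\varphi'(F_u(-t))\,dt\Big),$$

$$K(u):=\varphi(u)\int_0^a\!\!\int_0^b\big[r_u(s+t)-r_u(s)r_u(t)\big]\,dt\,ds,\qquad\kappa_\varphi(a,b):=\int K'\,dh.\tag{5}$$

Solutions of differential equations depend smoothly on initial values and parameters. Hence $K$ is smooth on $[0,1]$, and $\kappa_{\psi+s\varphi}(a,b)$ is continuous in $s\ge0$ for any two profiles $\psi,\varphi$. A change of scale gives

$$\kappa_\varphi(sa,sb)=s\,\kappa_{s\varphi}(a,b),\qquad s>0.\tag{6}$$

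On a maximal interval where $\varphi>0$, the functions $F_u$ are translates of one increasing function $F$ on $\mathbb R$. Let $p=F'$. For $u=F(y)$ we have $\varphi(u)=p(y)$ and $r_u(t)=p(y-t)/p(y)$. Therefore

$$K=R-AB/p,\tag{7}$$

where

$$A(y)=F(y)-F(y-a),\qquad B(y)=F(y)-F(y-b),\qquad R(y)=\int_0^aB(y-s)\,ds.$$

**Definition 1.** A function on $\{0,1\}^n$ is *attainable* if it is a limit of objectives of (1) with finitely supported losses.

Attainability is preserved by limits. It is also preserved by adding an affine function (shift the losses), by positive scaling (scale the losses), and by identifying variables (add the losses).

**Proposition 3.** *For a positive profile $\varphi$ and $a_i,w_i>0$, the function $\sum_{i<j}w_iw_j\,\kappa_\varphi(a_i,a_j)\,x_ix_j$ is attainable.*

**Proof.** Let $X$ have c.d.f. $F$. Let $W_i$ equal $a_i$ with probability $t_i$ and 0 otherwise, with all variables independent, and let $W=\sum_iW_i$. The quantile shift $d(u,t):=q_{X+W}(u)-q_X(u)$ is the unique root $d$ of

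$$\mathbf E\int_0^{d-W}r_u(-s)\,ds=0.$$

The left side is smooth for $u\in[0,1]$ and $t\in[0,1]^n$, and its derivative in $d$ is positive. So $d(u,t)$ is smooth on this compact set, and $G(t):=-\int d(u,t)\,dh(u)$ is smooth.

Suppose that only $t_i$ and $t_j$ are nonzero, and write $a=a_i$, $b=a_j$. Then

$$F_{X+W}=F-t_iA-t_jB+t_it_jR'.$$

Implicit differentiation at $t=0$ gives $\partial_id=A/p$, $\partial_jd=B/p$ and

$$p\,\partial_i\partial_jd=(AB/p)'-R'.$$

Since $du=p\,dy$, (7) yields $\partial_i\partial_jd=-K'(u)$. Thus $\partial_i\partial_jG(0)=\kappa_\varphi(a_i,a_j)$.

Now let $t_i=\tau w_ix_i$. As $x_i^2=x_i$, Taylor's formula shows that $\tau^{-2}G(t)$ equals the stated function, plus an affine function of $x$, plus $O(\tau)$.

It remains to replace $X$ by a finitely supported loss. Fix $\tau$, and let finitely supported $X_k$ converge to $X$ in distribution. The shifts $q_{X_k+W}(u)-q_{X_k}(u)$ lie in $[0,\sum_ia_i]$. They converge to $d(u,t)$ for each $u\in(0,1)$, because the limiting c.d.f.s are continuous and strictly increasing. By (4) and dominated convergence, $D_h(X_k+W)-D_h(X_k)\to G(t)$ for every $x$. □

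The next proposition is the main step. Its proof places narrow spikes on the background density. They carry almost no probability, but they dominate the response to a small loss. Their heights can be chosen freely, and this tests the convexity of $H$.

**Proposition 4.** *Let $I\subseteq(0,1)$ be an open interval, and let $\varphi$ range over the profiles with compact support in $I$.*

1. *If $\kappa_\varphi(a,a)\le0$ for all $\varphi$ and $a>0$, then $h$ is concave on $I$.*
2. *If $\kappa_\varphi(a,b)\le0$ for all $\varphi$ and $a,b>0$, then (C) holds on $I$.*

**Proof.** First suppose that $h$ is smooth on $I$, and let $m=-h''$. Then $\kappa_\varphi(a,b)=\int Km\,du$.

*Part 1.* For $a=b\to0$, (5) gives $K=\frac14a^4\varphi^2\varphi''+O(a^5)$. Hence

$$0\ge\int m\varphi^2\varphi''=-2\int m\varphi(\varphi')^2+\tfrac13\int m''\varphi^3.$$

Suppose that $m<0$ on an interval. Let $\varphi$ be a bump supported there, multiplied by $2+\sin Nu$. The right side tends to $+\infty$ with $N$, a contradiction.

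*Part 2.* Let $\varphi$ be positive on exactly one interval, and take $a=1$. As $b\to0$, (7) gives

$$\frac{2K}{b^2}\to p(y-1)-p(y)+\frac{A(y)p'(y)}{p(y)},$$

uniformly by the smoothness of (5). We integrate against $m(F)p\,dy$ and integrate the last term by parts. This yields

$$\int\Big[2m(F)\,p\,\big(p-p(\cdot-1)\big)+m'(F)\,p^2A\Big]dy\ge0.$$

Let $P(y)=(F(y),p(y))$ and $\Delta(P,P'):=H(P)-H(P')-\nabla H(P')(P-P')$. The functions $H(P(y))$ and $H(P(y-1))$ have the same integral, so the last inequality reads

$$\int\Delta\big(P(y-1),P(y)\big)\,dy\ge0.\tag{8}$$

Let $(\alpha_k)_{k\in\mathbb Z}$ be nonnegative with finite support, and let $\chi\ge0$ be a smooth compactly supported bump with $\int\chi^2=1$. Replace $p$ by

$$p(y)+\sigma^{-3/4}\sum_k\alpha_k\,\chi\big((y-k)/\sigma\big),$$

keeping $F(-\infty)$ fixed. This changes $F$ by $O(\sigma^{1/4})$. The new profile agrees with $\varphi$ near its lower end and with a translate of $\varphi$ near its upper end. So it is smooth and, for small $\sigma$, compactly supported in $I$.

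Now apply (8), multiply by $\sigma^{1/2}$, and let $\sigma\to0$. Since $\Delta$ is a quadratic form in the two densities, only the products of two spikes remain. We obtain

$$\sum_k\Delta\big((F(k-1),\alpha_{k-1}),(F(k),\alpha_k)\big)\ge0.\tag{9}$$

Any finite, strictly increasing sequence $(u_k)$ in $I$ occurs as $(F(k))$: choose $\varphi$ with $\int_{u_k}^{u_{k+1}}du/\varphi=1$. By continuity, (9) also holds for nondecreasing sequences. Fix $u<v$ in $I$ and $\alpha,\beta>0$, and use the points

$$\big(u,\ \alpha(1+k/N)\big)\ \text{ for }-N\le k\le0,\qquad\big(v,\ \beta(1-(k-1)/N)\big)\ \text{ for }1\le k\le N+1,$$

with $\alpha_k=0$ elsewhere. Then (9) becomes

$$\Delta\big((u,\alpha),(v,\beta)\big)+\frac{m(u)\alpha^2+m(v)\beta^2}{N}\ge0.$$

Letting $N\to\infty$ gives $\Delta((u,\alpha),(v,\beta))\ge0$ whenever $u<v$. Thus the Hessian of $H$ is nonnegative in every direction with nonzero first component, and by continuity in every direction. Proposition 1 now gives (C).

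*General $h$.* Let $h_\eta$ be the convolution of $h$ with a smooth probability density supported in $(-\eta,\eta)$, and let $I_\eta$ be $I$ shortened by $\eta$ at both ends. Translating $\varphi$ translates $K$, and $\kappa$ is linear in $h$. So each hypothesis passes to $h_\eta$ on $I_\eta$.

In part 1 it follows that $h''\le0$ as a distribution. In part 2 each $-h_\eta''(u)p^2$ is convex. In particular $-h_\eta''$ is convex, so the distribution $-h''$ is a convex function $m$. Then $-h_\eta''\to m$ pointwise, and $m(u)p^2$ is convex.

In both cases $h$ agrees almost everywhere with a continuous function that has the required property. As $h$ lies between its one-sided limits, the two agree everywhere on $I$. □

**Theorem 1.** *The following are equivalent.*

1. *Condition (C) holds on $(0,1)$.*
2. *For all $n$ and all independent finitely supported losses, $f$ is submodular.*
3. *For all $n$ and all such losses, $\mathcal Q_f$ is described by the polymatroid inequalities (3) and the bounds $0\le x\le1$.*

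**Proof.** Statements 2 and 3 are equivalent by Section 2, and 1 implies 2 by Proposition 2. If (C) fails, Proposition 4 gives $\kappa_\varphi(a,b)>0$ for some $\varphi,a,b$. Adding a small multiple of $u(1-u)$ makes $\varphi$ positive and keeps this inequality. By Proposition 3, $x_1x_2$ is attainable. This function is not submodular, so it is not a limit of submodular functions. □

## 5. Computational complexity

One violation of submodularity does not make a problem hard, because every pair of losses interacts and the other interactions may outweigh it. For concave $h$, we show that any number of violations can be placed in one background distribution, at different scales, with negligible interaction between them.

**Proposition 5.** *Suppose that (C) fails on $(0,1)$.*

1. *If $h$ is not concave on $(0,1)$, then $(\sum_iw_ix_i)^2$ is attainable for all $w>0$.*
2. *If $h$ is concave on $(0,1)$, then $\sum_{ij\in E}x_ix_j$ is attainable for every graph with edge set $E$.*

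**Proof.** In the first case, Proposition 4 and continuity give a positive profile with $\kappa_\varphi(a,a)>0$. Apply Proposition 3 with all $a_i=a$.

In the second case $m=-h''$ is a nonnegative measure on $(0,1)$. We have $h(v)=\int(\min\{u,v\}-uv)\,dm(u)$ and $\int u(1-u)\,dm<\infty$. Since $K(0)=K(1)=0$, it follows that $\kappa=\int K\,dm$. For a positive profile, regard $A,B,R$ as functions of $u=F(y)$; each is $O(\varphi(u))$. By (7),

$$\kappa=\kappa^+-\kappa^-,\qquad\kappa^+:=\int R\,dm\ge0,\qquad\kappa^-:=\int\frac{AB}{\varphi}\,dm\ge0.$$

Fix $\gamma>0$. We claim that for every $k$ there are a positive profile $\varphi$ and pairs $(a_e,b_e)$, $1\le e\le k$, such that $\kappa_e:=\kappa_\varphi(a_e,b_e)>0$ and

$$(\kappa^++\kappa^-)(c,c')<\gamma\sqrt{\kappa_e\kappa_{e'}}\quad\text{for }e\ne e',\ c\in\{a_e,b_e\},\ c'\in\{a_{e'},b_{e'}\}.\tag{10}$$

For $k=0$ take $\varphi=u(1-u)$. Suppose that the claim holds for $k$. Let $I$ be an interval of small length $\eta$ around the point $u_0$ of Remark 1. By Proposition 4 there are a profile $\psi$ supported in $I$ and $a,b>0$ with $\kappa_\psi(a,b)>0$. For $0<s\le1$, we use the profile

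$$\varphi_s:=\varphi+\psi/s$$

and add the pair $(sa,sb)$. Let $F_s$, $p_s$ and $q_s$ be its c.d.f., density and quantile function. There are three kinds of interaction to check.

*Old pairs.* We have $q_s'=1/\varphi_s$. Normalize $q_s$ to equal the old quantile function $q$ to the left of $I$. Then

$$0\le q-q_s\le\int_Idu/\varphi=O(\eta).$$

As $F$ is Lipschitz,

$$F_s(q_s(u)-y)-F(q(u)-y)=O(\eta),$$

uniformly in $u,y,s$ and $\psi$. For $y\ge0$ in a bounded range, this difference vanishes when $u$ is outside a fixed compact subset of $(0,1)$. Hence, for the old loss sizes, $A$, $B$ and $R$ change by $O(\eta)$, and only on that subset. Moreover, $\varphi_s\ge\varphi$. So each old $\kappa^+$ changes by $O(\eta)$, and each old $\kappa^-$ increases by at most $O(\eta)$. Fix $\eta$ so small that, for all $s$, the old inequalities (10) still hold and each $\kappa_e$ keeps at least half its value. This also fixes $\psi,a,b$.

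*The new pair.* By (6),

$$\kappa_{\varphi_s}(sa,sb)=s\,\kappa_{\psi+s\varphi}(a,b)=s\big(\kappa_\psi(a,b)+o(1)\big)\quad\text{as }s\to0.$$

*An old size $c$ and a new size $c'$.* We have $|(\log p_s)'|=|\varphi_s'(F_s)|=O(1/s)$ and $c'=O(s)$. So there is a constant $C$, independent of $s$, with

$$B(y)=F_s(y)-F_s(y-c')\le Cs\,p_s(y).$$

Therefore both $AB/p_s$ and $R$ are at most $CsA$, where $A(y)=F_s(y)-F_s(y-c)$. By the estimate for old pairs, $\int A\,dm$ is bounded in $s$. Thus the left side of (10) is $O(s)$, whereas the right side is at least a positive multiple of $\sqrt s$. Taking $s$ small proves the claim.

Finally, take $k=|E|$ and apply Proposition 3 with weight $\kappa_e^{-1/2}$ on both $a_e$ and $b_e$. Each pair gets coefficient 1, and all other coefficients are less than $\gamma$ in absolute value. Letting $\gamma\to0$ shows that $\sum_{e\in E}x_e'x_e''$ is attainable. For each edge $e=ij$, identify $x_e'$ with $x_i$ and $x_e''$ with $x_j$. Isolated vertices receive constant losses. □

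We use the usual oracle model, which separates the choice of $S$ from the computation of the distribution of a sum. An *evaluation oracle* receives $S$ and a rational $\gamma>0$ in binary, and returns a rational within $\gamma$ of $f(S)$. An algorithm receives $n$, an integer $M\ge\max|f|$ and a rational accuracy $\delta>0$. It is *polynomial* if its running time is polynomial in $n$ and the encoding lengths of $M$ and $\delta$.

**Theorem 2.** *Fix $h$, and consider (1) with independent finitely supported losses and an evaluation oracle.*

1. *If (C) holds on $(0,1)$, then a polynomial algorithm finds $S$ with $f(S)\le\min f+\delta$.*
2. *If (C) fails on $(0,1)$, then no such algorithm exists unless P = NP.*
3. *If (C) fails and $h$ is concave on $(0,1)$, then for each fixed $0<\theta\le1$ no polynomial algorithm guarantees even*
$$f(\emptyset)-f(S)\ge n^{\theta-1}\big(f(\emptyset)-\min f\big)-\delta,$$
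*unless P = NP.*

**Proof.** Under (C), the Lovász extension of $f$ is convex [12]. It has Lipschitz constant $O(nM)$ and is evaluated with $n+1$ oracle calls. The ellipsoid method minimizes a convex function given by an approximate evaluation oracle over the cube, to any prescribed accuracy, in polynomial time [9, Section 4.3]. The value of the extension at a point of the cube is an average of $f$ over at most $n+1$ level sets of that point. Choosing the best of these sets proves part 1.

For the other parts, let $f^*$ be an integer-valued attainable function that is easy to evaluate. Run the supposed algorithm with $\delta=1/4$ and $M\ge\max|f^*|+1$, and answer each query with the exact value of $f^*$. Within its time bound $T$, the algorithm cannot request an accuracy finer than $2^{-T}$. Some objective $f$ of (1) is within $\min\{2^{-T},1/8\}$ of $f^*$. All our answers are legitimate for this $f$, so the guarantee applies to it. In part 2 the output therefore minimizes $f^*$.

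If $h$ is not concave, Proposition 5 allows $f^*(x)=(\sum_iw_ix_i-b)^2$ with positive integers $w_i,b$. Minimizing this function decides Subset Sum.

If $h$ is concave, it allows $f^*(x)=\sum_{ij\in E}x_ix_j-\sum_ix_i$. Deleting one end of each edge inside $S$ leaves a stable set of size at least $-f^*(S)$. So $-\min f^*$ is the stability number of the graph, which completes part 2. The guarantee in part 3 would give a stable set within a factor $2n^{1-\theta}$ of the maximum. Approximating the stability number within $n^{1-\theta'}$ is NP-hard for every $\theta'>0$ [21], which proves part 3. □

For two standard models, the same separation holds with no oracle.

**Proposition 6.** *Suppose that the losses are given explicitly with rational data, and that each is a constant plus an integer variable bounded by a polynomial in $n$. Then (1) is solvable exactly in polynomial time for the mean–Gini objective with rational $\Omega\ge0$. It is NP-hard for CVaR at any fixed rational tail probability $0<\epsilon<1$.*

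**Proof.** The distribution of each portfolio is computed exactly by convolution. So the first claim follows from Proposition 2 and submodular minimization [9].

For the second, we decide whether a graph on $\{1,\dots,n\}$ has a stable set of size $k$. Let $U=3n^3+1$ and $a_i=U+i+2ni^2\in(U,2U)$. The sums $a_i+a_j$, $i<j$, are distinct. Let $\chi$ be the indicator of $\{a_i+a_j:ij\in E\}$, and let $c=(1-\epsilon)/(16U)$. Set

$$\mathbf{Prob}(\ell_0=-j)=c\,\big(2+\chi(j+1)-2\chi(j)+\chi(j-1)\big),\qquad1\le j\le4U,$$

and put the remaining probability, which is at least $\epsilon$, at 0. Comparing second differences shows that $\Psi(j):=\mathbf E(\ell_0+j)^+$ equals $c(j^2+\chi(j))$ plus a linear function for $0\le j\le4U$.

Let $\ell_i=a_i$ with probability $t/a_i$ and $\ell_i=0$ otherwise, where $t=\epsilon c/(100n^3U^2)$. Every portfolio loss $L$ satisfies $\mathbf{Prob}(L>0)\le\epsilon\le\mathbf{Prob}(L\ge0)$. Hence its CVaR is $\mathbf EL^+/\epsilon=\mathbf E\Psi(\sum_{i\in S}\ell_i)/\epsilon$ [15].

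Expand this expectation as a multilinear polynomial in the probabilities $t/a_i$. Since $\Psi$ is 1-Lipschitz, the terms of degree three or more total at most $(2nt)^3$ in absolute value. After adding suitable rational constants to the losses, $\epsilon f(S)/(ct^2)$ is therefore within $0.08/U^2$ of

$$(|S|-k)^2+\sum_{ij\in E,\ i,j\in S}\frac1{a_ia_j}.$$

This is 0 if $S$ is a stable set of size $k$, and at least $1/(4U^2)$ otherwise. □

## 6. Final remarks

For the measures (2) and independent losses, we have shown that condition (C) decides submodularity, the polymatroid description of the envelope and, unless P = NP, polynomial solvability with an evaluation oracle. The losses in Proposition 5 have widely different scales. We have not shown that the dichotomy holds for every $h$ with small integer data; Proposition 6 covers two cases.

There are also submodular measures outside the class (2). Standard deviation is one. Another is the entropic value-at-risk [2], an upper bound on VaR, for which

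$$f(S)=\inf_{t>0}\Big\{t\log(1/\epsilon)+\sum_{i\in S\cup\{0\}}t\log\mathbf Ee^{\ell_i/t}\Big\}.$$

Each summand is nonincreasing in $t$. Given values of $t$ for two sets, assigning the larger to their union and the smaller to their intersection does not increase the total. This is Topkis's argument [16], and it proves submodularity. A characterization that covers all law-invariant coherent risk measures remains open, as does the mixed 0–1 counterpart of Theorem 1.
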